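# Sharp lower bounds for bandwidth selection with periodic spline estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schwarz and Krivobokova showed that regression, penalized and smoothing splines behave to first order like kernel estimators, with a kernel indexed by a parameter $k_q$. They proposed to fix $k_q$ and to select the bandwidth by generalized cross-validation. We determine how well any rule can make this choice. The setting is periodic regression with $N$ equidistant observations, Gaussian errors, splines of degree $2q-1$ with at most $N^{1/2}$ equidistant knots, a fixed finite $k_q$, and a regression function whose $2q$th derivative is Hölder continuous with exponent $\alpha$. The regret is the excess of the $L_2$ risk curve at the selected bandwidth over its minimum.

For $\alpha<1/2$ the minimax regret is asymptotic to an explicit constant times $\sigma^2N^{-1}(K_*\log K_*)^{1/2}$, where $K_*$ is the asymptotically optimal number of knots. The constant changes its form at $\alpha=1/8$ and drops at $\alpha=1/4$. For $1/2\le\alpha\le1$ the minimax regret has order $K_*^{1-\alpha}/N$. Generalized cross-validation attains the exact constant for $\alpha<1/4$. It misses it for $1/4\le\alpha<1/2$, where a corrected criterion attains it.

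*Key words and phrases:* Aliasing; Demmler-Reinsch basis; Generalized cross-validation; Minimax regret; Number of knots.

## 1 Introduction

Spline estimators are commonly understood through their equivalent kernels, which were obtained by Silverman (1984) for smoothing splines and by Huang and Studden (1993) for cubic regression splines. Schwarz and Krivobokova (2012, 2016) joined these cases. For $K$ equidistant knots and a penalty of order $q$ with weight $\lambda$, the shape of their kernel is determined by $k_q=\pi K\lambda^{1/(2q)}$, and a single bandwidth governs the leading bias and variance. In Section 6 of the 2016 version they recommend holding $k_q$ fixed and selecting the bandwidth, and hence $K$, by generalized cross-validation (GCV). For $k_q=0$ this is the usual choice of the number of knots of a regression spline.

For kernel estimators, the cost of a data-driven bandwidth is well understood. Rice (1984) and Härdle et al. (1988) showed that, for a fixed smooth regression function, standard selectors raise the risk by only $O_P(N^{-1})$. Lower bounds for kernel density estimators are due to Hall and Marron (1991), and an exact constant to Fan and Marron (1992). This theory relies on the smooth dependence of the risk on the bandwidth.

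Less is known for splines with a varying number of knots. The rates of Claeskens et al. (2009) and Huang and Su (2021) concern deterministic parameters. Li (1987) gave conditions for the first order optimality of Mallows' criterion and GCV, and Bay and Yearick (2026) studied convergence rates for a plug-in choice of $K$. The finer results of Kneip (1994) and Maillard (2021) require ordered smoothers or nested spaces, and equidistant spline spaces are not nested.

For a general finite family of linear smoothers, Cauchois et al. (2021) proved an oracle inequality whose remainder is here of order $N^{-1}(K_*\log N)^{1/2}$. Square root remainders of this kind are unavoidable for specially constructed dictionaries, see Rigollet and Tsybakov (2012). Those examples leave open what happens for splines and smooth functions, where the kernel analogy suggests a cost of order $N^{-1}$.

We show that the analogy fails at this level for every finite $k_q$ and every Hölder exponent $\alpha<1$. We find the order of the minimax regret for all $\alpha\in(0,1]$, and its exact constant for $\alpha<1/2$. The lower bounds hold for all selectors, even on an arbitrarily small Hölder ball around a nonconstant trigonometric polynomial. Their source is that the equivalent kernel is not translation invariant. It couples frequencies that differ by a multiple of $K$, and this pattern changes completely when one knot is added.

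Section 2 fixes the notation, and Section 3 splits the risk into a smooth and a rough part. The minimax regret is stated in Section 4, selectors are treated in Section 5, and Section 6 closes with open questions. The proofs are collected in the Appendix.

## 2 Preliminaries and notations

We observe
$$y_i=f(i/N)+\epsilon_i,\qquad i=1,\dots,N,$$
with independent $N(0,\sigma^2)$ errors. Fix an integer $q\ge1$ and a number $k_q\in[0,\infty)$, and put $r=2q$ and $\varepsilon=\sigma N^{-1/2}$. For $K\in\mathbb K=\{1,\dots,\lfloor N^{1/2}\rfloor\}$, let $\mathcal S_K$ be the space of 1-periodic splines of degree $r-1$ with simple knots $j/K$. The estimator $\widehat f_K$ minimizes
$$\frac1N\sum_{i=1}^N\{y_i-s(i/N)\}^2+\lambda\|s^{(q)}\|^2,\qquad \lambda=\{k_q/(\pi K)\}^{r},$$
over $s\in\mathcal S_K$, where $\|\cdot\|$ is the norm of $L_2[0,1]$. Its bandwidth is a constant multiple of $1/K$. We do not assume that $K$ divides $N$.

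Risk and regret are measured in units of $\sigma^2/N$:
$$R_f(K)=\varepsilon^{-2}\,\mathrm E\|\widehat f_K-f\|^2,\qquad \Delta_f(K)=R_f(K)-\min_{\mathbb K}R_f .$$
A *selector* $\widehat K$ is any statistic with values in $\mathbb K$. It may use $\sigma$ and the function class. Its regret is $\mathrm E\,\Delta_f(\widehat K)$.

Let $0<\alpha\le1$, write $[u]_\alpha=\sup_{x\ne t}|u(x)-u(t)|/|x-t|^\alpha$, and put $g=f^{(r)}$. Throughout, $\mathcal F$ is a fixed set of 1-periodic $C^r$ functions with two properties.

**(F1)** For some $L<\infty$, every $f\in\mathcal F$ has $[g]_\alpha\le L$ and $\|g\|\ge1/L$.

**(F2)** For some trigonometric polynomial $f^\circ$ and some $\delta>0$, the set $\mathcal F$ contains all 1-periodic $C^r$ functions $f$ with $[(f-f^\circ)^{(r)}]_\alpha\le\delta$.

All order symbols and constants $c,C>0$ are uniform over $\mathcal F$ and $\mathbb K$, and $N$ is taken large.

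Write $e_n(x)=\exp(2\pi\mathtt inx)$ and $u_n=\langle u,e_n\rangle$. With $\mathrm{sinc}(x)=\sin(x)/x$ and $j$ even, $Q_{j-2}(z)=\sum_l\mathrm{sinc}\{\pi(z+l)\}^j$ is a positive trigonometric polynomial. Define
$$a(z)=\frac{\mathrm{sinc}(\pi z)^r}{Q_{2r-2}(z)^{1/2}},\qquad w(z)=\Big[1+\Big\{\frac{2k_q\sin(\pi z)}{\pi}\Big\}^r\frac{Q_{r-2}(z)}{Q_{2r-2}(z)}\Big]^{-1},$$
and put $v=2w-w^2$ and $d=va^2$. The functions $\phi_j=\sum_la(j/K+l)e_{j+lK}$, $j=1,\dots,K$, form the $L_2$-orthonormal Demmler-Reinsch basis of $\mathcal S_K$ (Schwarz and Krivobokova, 2016, Lemma 1). The minimizer of $\|u-s\|^2+\lambda\|s^{(q)}\|^2$ over $\mathcal S_K$ is
$$W_Ku=\sum_jw(j/K)\langle u,\phi_j\rangle\phi_j .$$

Put $V_K=2W_K-W_K^2$ and $A_K=(I-W_K)^2=I-V_K$. In the Fourier basis, $V_K=D_K+T_K$ has the diagonal and off-diagonal parts
$$D_Ke_n=d(z)e_n,\qquad T_Ke_n=v(z)a(z)\sum_{l\ne0}a(z+l)\,e_{n+lK},\qquad z=n/K. \tag{1}$$
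These operators are real and symmetric. Since $0\le D_K,V_K\le I$, we have $\|T_K\|_{\rm op}\le1$.

With $\chi(z)=1-\sum_la(z+l)^4$ and the Riemann zeta function $\zeta$, set
$$\nu=\int_0^1w^2,\qquad B=(2k_q)^{2r}+2\zeta(2r),$$
$$S_1^2=\frac{4\nu\zeta(2r)}{rB},\qquad S_2^2=2\int_0^1v^2\chi,\qquad S_3^2=2\int_0^1w^4\chi,\qquad S^2=S_1^2+S_2^2 .$$
All these constants are positive, and $S_3\le S_2$. The first order risk and its minimizer are
$$\rho_*(x)=\frac{B\|g\|^2}{\varepsilon^2(2\pi x)^{2r}}+\nu x,\qquad K_*=K_*(f)=\Big\{\frac{2rB\|g\|^2}{\nu\varepsilon^2(2\pi)^{2r}}\Big\}^{1/(2r+1)}\asymp N^{1/(2r+1)}. \tag{2}$$
Finally, put
$$\ell=\ell(f)=(K_*\log K_*)^{1/2},\qquad \gamma=\max\{3/4,\ (4-2\alpha)/5\}.$$

## 3 Smooth and rough parts of the $L_2$ risk

The two parts of (1) give rise to
$$\rho_f(x)=\varepsilon^{-2}\sum_n\{1-d(n/x)\}|f_n|^2+\nu x,\qquad \eta_f(K)=-\varepsilon^{-2}\langle T_Kf,f\rangle .$$
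Blu and Unser (1999) split the approximation error in shift-invariant spaces in the same way. What matters here is how the second part varies with $K$.

**Lemma 1** *For $K\in\mathbb K$ and real $x\ge1$:*

*(a) $R_f(K)=\rho_f(K)+\eta_f(K)+O\{K\rho_*(K)/N+1/K\}$;*

*(b) $\rho_f^{(j)}(x)=\rho_*^{(j)}(x)+O(\varepsilon^{-2}x^{-2r-j-2\alpha})$ for $j=0,1,2$;*

*(c) $\sum_{x\le K\le2x}\eta_f(K)^2\le C\varepsilon^{-4}x^{-4r-2\alpha}$;*

*(d) $R_f(K)\asymp\rho_*(K)$ and $R_f(K)=\rho_*(K)\{1+O(K^{-\alpha}+K/N)\}$.*

**Remarks**

1. The remainder in (a) is $O(1)$ on $\mathbb K$, and $O(1/K_*)$ for $K\asymp K_*$.

2. Part (d) gives a rate for the remainder in the risk expansion of Schwarz and Krivobokova (2012, Section 6). The exponent $\alpha$ cannot be raised uniformly over $\mathcal F$. Indeed, (11) below exhibits functions whose risk changes by $cK_*^{1-\alpha}$ between two values of $K$ a bounded distance apart.

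By (c), such changes are rare. This limits the number of nearly optimal bandwidths.

**Lemma 2** *For a fixed $C_0>0$, let $\mathcal N=\{K\in\mathbb K:\Delta_f(K)\le C_0\ell\}$. Then $K/K_*\to1$ uniformly on $\mathcal N$, and $|\mathcal N|\le CK_*^\gamma\log K_*$.*

## 4 Minimax regret

**Theorem 1** *In the setting of Section 2, let $\mathcal F$ satisfy (F1) and (F2). If $\alpha<1/2$, then*
$$\lim_{N\to\infty}\ \inf_{\widehat K}\ \sup_{f\in\mathcal F}\frac{\mathrm E\,\Delta_f(\widehat K)}{(K_*\log K_*)^{1/2}}=\mathcal C(\alpha)=\begin{cases}S\sqrt{(8-4\alpha)/5},&0<\alpha\le1/8,\\[2pt] S\sqrt{3/2},&1/8\le\alpha<1/4,\\[2pt] S_1\sqrt{3/2},&1/4\le\alpha<1/2.\end{cases}$$
*Moreover, for every $c<\mathcal C(\alpha)$,*
$$\inf_{\widehat K}\sup_{f\in\mathcal F}\mathrm P\{\Delta_f(\widehat K)\ge c\ell\}\to1. \tag{3}$$
*If $1/2\le\alpha\le1$, then $\inf_{\widehat K}\sup_{f\in\mathcal F}K_*^{\alpha-1}\,\mathrm E\,\Delta_f(\widehat K)\asymp1$.*

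**Remarks**

1. The proof explains the thresholds. The risk of each candidate is observed with a linear noise of variance $S_1^2K_*$ and a quadratic noise of variance $S_2^2K_*$. A dip in the risk curve can be hidden in the first if $\alpha<1/2$, and in both if $\alpha<1/4$. About $K_*^{3/4}$ candidates compete. If $\alpha<1/8$, the function $f$ can also flatten the risk curve, which raises their number to about $K_*^{(4-2\alpha)/5}$.

2. For regression splines, $S_1^2=1/q$. Thus $\mathcal C(\alpha)=\sqrt3/2$ in the cubic case when $1/4\le\alpha<1/2$.

For comparison, the classical argument of Rice (1984) and Härdle et al. (1988) gives the following bound for smoothing splines on the same class.

**Proposition 1** *Take $K=N$ and $\lambda=(2\pi x)^{-r}$ with $1\le x\le N^{1/2}$, and define $R_f$ and $\Delta_f$ with $x$ in place of $K$. Under (F1), some selector has $\sup_{\mathcal F}\mathrm E\,\Delta_f(\widehat x)=O(1)$.*

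## 5 Selectors attaining the bounds

Let $\mathrm{RSS}(K)=\sum_i\{y_i-\widehat f_K(i/N)\}^2$, and let $H_K$ be the hat matrix. Mallows' criterion and GCV are
$$U(K)=\sigma^{-2}\mathrm{RSS}(K)+2\,\mathrm{tr}H_K,\qquad \mathrm{GCV}(K)=\mathrm{RSS}(K)/(1-\mathrm{tr}H_K/N)^2 .$$
Let $Y$ be the step function equal to $y_i$ on $((i-1)/N,i/N]$. Let $\Pi$ be the projection onto the frequencies $|n|>m_N=N^{1/(2r+1)}/\log\log N$. The corrected criterion
$$U^\sharp(K)=U(K)+\varepsilon^{-2}\langle T_K\Pi Y,\Pi Y\rangle$$
removes the aliasing between high frequencies. The plug-in selector is the element of $\mathbb K$ nearest to the value of $K_*$ obtained on replacing $\|g\|^2$ in (2) by $\sum_{|n|\le N^{1/(4r+2)}}(2\pi n)^{2r}|Y_n|^2$.

**Theorem 2** *Let the assumptions of Theorem 1 hold.*

*(a) If $\alpha<1/2$ and $\widehat K$ minimizes $U$ or GCV over $\mathbb K$, then $\sup_{\mathcal F}\mathrm E\,\Delta_f(\widehat K)/\ell\to S\sqrt{2\gamma}$.*

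*(b) If $1/4\le\alpha<1/2$ and $\widehat K$ minimizes $U^\sharp$, then $\sup_{\mathcal F}\mathrm E\,\Delta_f(\widehat K)/\ell\to S_1\sqrt{3/2}$.*

*(c) The plug-in selector has $\mathrm E\,\Delta_f(\widehat K)=O(K_*^{1-\alpha})$.*

Hence GCV is asymptotically minimax, including the constant, for all $\alpha<1/4$ at once. For $1/4\le\alpha<1/2$ it loses the factor $S/S_1>1$. This factor is unbounded in $k_q$, because $S_1^2\asymp k_q^{-2r-1}$ and $S_2^2\ge ck_q^{-2r}$ as $k_q\to\infty$.

The regret evaluates the risk curve at $\widehat K$. It differs from the risk of $\widehat f_{\widehat K}$, in which the same noise enters the selection and the fit. For $\alpha<1/4$ this dependence cannot remove the cost.

**Corollary 1** *Under the assumptions of Theorem 1 with $\alpha<1/4$,*
$$\liminf_{N\to\infty}\ \inf_{\widehat K}\sup_{f\in\mathcal F}\frac{\varepsilon^{-2}\mathrm E\|\widehat f_{\widehat K}-f\|^2-\min_{\mathbb K}R_f}{(K_*\log K_*)^{1/2}}\ \ge\ (S-S_3)\sqrt{2\gamma}>0 .$$
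*For the minimizers of $U$ and GCV the supremum stays bounded.*

## 6 Conclusion

The kernel description of spline estimators does not extend to the second order accuracy needed for bandwidth selection. For every finite $k_q$ and $\alpha<1$, each selector has a maximal regret that exceeds the order attainable with smoothing splines by a power of $N$. We have not determined the constant for $\alpha\ge1/2$ or the exact constant in Corollary 1. Non-Gaussian errors, non-periodic splines and the joint selection of $K$ and $k_q$ are not covered.

## A Proofs

Let $\xi$ be Gaussian white noise on $L_2[0,1]$. For a symmetric trace class operator $M$, put $\Gamma(M)=\langle M\xi,\xi\rangle-\mathrm{tr}M$. The variable $X=\xi(u)+\Gamma(M)$ has variance $\|u\|^2+2\|M\|_{\rm HS}^2$. Diagonalizing $M$, as in Laurent and Massart (2000), gives
$$\log\mathrm Ee^{tX}\le\frac{t^2\,\mathrm{Var}X}{2(1-2t\|M\|_{\rm op})},\qquad 0\le 2t\|M\|_{\rm op}<1 .$$
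Therefore, if $X_1,\dots,X_m$ are of this form, with variances at most $\Sigma^2$ and operator norms at most $b$, then
$$\mathrm P\{|X_k|>\Sigma\sqrt{2t}+2bt\}\le2e^{-t},\qquad \mathrm E\max_kX_k\le\Sigma\sqrt{2\log m}+2b\log m, \tag{4}$$
see Boucheron et al. (2013, Sections 2.4 and 2.5). We say *with high probability* for probability $1-O(N^{-2})$.

Averaging $\|u(\cdot+t)-u\|^2$ over $0\le t\le1/x$ gives, for periodic $u$,
$$\sum_n\min(1,n^2/x^2)|u_n|^2\le C[u]_\alpha^2x^{-2\alpha}. \tag{5}$$
Since $w$, $v$ and $\chi$ are smooth and periodic, their Riemann sums satisfy
$$\mathrm{tr}W_K^2=\nu K+O(1/K),\qquad 2\|T_K\|_{\rm HS}^2=2\sum_{j=1}^K(v^2\chi)(j/K)=S_2^2K+O(1/K). \tag{6}$$

### Proof of Lemma 1

*Part (b).* Put $F(z)=\{1-d(z)\}/z^{2r}$. We have $a(z+l)=a(z)z^r/(z+l)^r$ and $\sum_la(z+l)^2=1$, so
$$1-d(z)=\{1-w(z)\}^2+d(z)z^{2r}\sum_{l\ne0}(z+l)^{-2r}.$$
Hence $F$ is smooth and even, with $F(0)=B$. The functions $d,d',d''$ are $O\{(1+|z|)^{-2r}\}$. Thus $F-B$, $zF'$ and $z^2F''$ are all $O\{\min(1,z^2)\}$. Now differentiate
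$$\rho_f(x)=\varepsilon^{-2}(2\pi x)^{-2r}\sum_nF(n/x)|g_n|^2+\nu x$$
and apply (5).

*Part (c).* By (1),
$$\langle T_Kf,f\rangle=(2\pi K)^{-2r}\sum_{l\neq0}\sum_nF_l(n/K)\,g_n\overline{g_{n+lK}},\qquad F_l(z)=\frac{d(z)}{(z+l)^{2r}}=\frac{d(z+l)}{z^{2r}}.$$
One of $|z|$ and $|z+l|$ is at least $|l|/2$, so $\int_{\mathbb R}(|F_l|+|F_l''|)\le C|l|^{-2r}$. The Fourier transform of $F_l$ therefore satisfies $|\widehat F_l(t)|\le C|l|^{-2r}/(1+t^2)$. By Fourier inversion, the inner sum equals
$$\int_{\mathbb R}K\widehat F_l(Ky)\,c_y(lK)\,dy,\qquad c_y(m)=\int_0^1g(t+y)g(t)e_m(t)\,dt .$$
The products $g(\cdot+y)g$ have uniformly bounded Hölder seminorms. So (5) gives $\sum_{K\ge x}|c_y(lK)|^2\le Cx^{-2\alpha}$ for all $y$ and $l\ne0$. For $x\le K\le2x$ we have $|K\widehat F_l(Ky)|\le C|l|^{-2r}x/(1+x^2y^2)$. Minkowski's inequality in $y$ and $l$ proves (c).

*Part (a).* For $|n|<K/2$, the functions $(I-W_K)e_n$ are orthogonal, with squared norms $1-d(n/K)\le C(n/K)^{2r}$. On the other frequencies use $\|I-W_K\|_{\rm op}\le1$. This bounds $\langle A_Ku,u\rangle$ by $CK^{-2r}\|u^{(r)}\|^2$, and the same bound holds for $\langle(I-D_K)u,u\rangle$. As $T_K=(I-D_K)-A_K$, we obtain
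$$\|(I-W_K)u\|^2+\|T_Ku\|^2+|\langle T_Ku,u\rangle|\le CK^{-2r}\|u^{(r)}\|^2. \tag{7}$$

We use two standard facts (Schumaker, 1981): $\|s'\|\le CK\|s\|$ on $\mathcal S_K$, and some $s\in\mathcal S_K$ has $\|f-s\|+K^{-1}\|f'-s'\|\le CK^{-r}$. With (7), they show that $b_K=(I-W_K)f$ satisfies $\|b_K\|\le CK^{-r}$ and $\|b_K'\|\le CK^{1-r}$.

Let $u^\flat$ be the step function equal to $u(i/N)$ on $((i-1)/N,i/N]$, so that $\|u^\flat-u\|\le\|u'\|/N$. Then $\widehat f_K=\widehat W_KY$, where $\widehat W_Ku\in\mathcal S_K$ is defined by
$$\langle(\widehat W_Ku)^\flat,s^\flat\rangle+\lambda\langle(\widehat W_Ku)^{(q)},s^{(q)}\rangle=\langle u,s^\flat\rangle,\qquad s\in\mathcal S_K .$$
We identify $H_K$ with the operator $u\mapsto(\widehat W_Ku)^\flat$. The operator $W_K$ satisfies the same equations without $\flat$. Subtracting them, the difference $h=\widehat W_Ku-W_Ku$ satisfies
$$\langle h^\flat,s^\flat\rangle+\lambda\langle h^{(q)},s^{(q)}\rangle=\langle u-(W_Ku)^\flat,s^\flat\rangle-\langle u-W_Ku,s\rangle .$$
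For $h=\widehat W_Kf^\flat-W_Kf$, the right side is instead $\langle b_K^\flat,s^\flat\rangle-\langle b_K,s\rangle$. Taking $s=h$ yields
$$\begin{aligned}\|\widehat W_K-W_K\|_{\rm op}+\|H_K-W_K\|_{\rm op}&\le CK/N,\\ \|\widehat W_Kf^\flat-W_Kf\|+\|(I-H_K)f^\flat-b_K\|&\le CK^{1-r}/N .\end{aligned} \tag{8}$$
Now $R_f(K)=\varepsilon^{-2}\|f-\widehat W_Kf^\flat\|^2+\|\widehat W_K\|_{\rm HS}^2$, and $\widehat W_K$ and $W_K$ have rank at most $K$. Since $\varepsilon^{-2}\|b_K\|^2+\nu K=\rho_f(K)+\eta_f(K)$, part (a) follows from (6) and (8).

*Part (d).* The expansion follows from (a)–(c). It gives $R_f\asymp\rho_*$, except for the lower bound when $K$ is bounded. Parts (b) and (c) with $k_q=0$ show that the distance from $f$ to $\mathcal S_K$ is at least $cK^{-r}$ for all $K$ beyond some fixed integer $K_0$. The inclusion $\mathcal S_K\subset\mathcal S_{KK_0}$ covers the remaining $K$. □

The proofs of (b) and (c) also apply to $A_K^2$. Then $v$ is replaced by $1-(1-w)^4$, and $B$ by $2\zeta(2r)$. Consequently,
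$$4\varepsilon^{-2}\|A_Kf\|^2=\{S_1^2+o(1)\}K_*\qquad\text{if }K/K_*\to1. \tag{9}$$

### Proof of Lemma 2

The first claim follows from Lemma 1(d). On $[K_*/2,2K_*]$, Lemma 1 gives
$$R_f=\rho_f+\eta_f+O(1),\qquad \rho_f''\asymp1/K_*,\qquad \sum_K\eta_f(K)^2\le CK_*^{2-2\alpha},$$
and $\rho_f$ has a minimizer $x_0\sim K_*$.

Put $m=K_*^\gamma\log K_*$, and call $K$ exceptional if $|\eta_f(K)|>m^2/K_*$. There are at most $CK_*^{4-2\alpha}/m^4=o(m)$ exceptional values, because $5\gamma\ge4-2\alpha$. Some $K$ within distance $m$ of $x_0$ is therefore not exceptional, and $\min R_f\le\rho_f(x_0)+Cm^2/K_*$.

Also $\ell=o(m^2/K_*)$, because $\gamma\ge3/4$. Hence every non-exceptional $K\in\mathcal N$ has $\rho_f(K)-\rho_f(x_0)\le Cm^2/K_*$, which forces $|K-x_0|\le Cm$. □

### Proof of Theorem 1

We prove the lower bounds. The matching upper bounds are established independently in the proof of Theorem 2.

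**Perturbations of $f^\circ$.** In this proof $K_*$, $\ell$ and $\rho_*$ refer to $f^\circ$, whose degree we call $n_0$. Fix an integer $\Lambda\ge2$, on which constants may depend. Let $\Pi_\Lambda$ project onto the frequencies $K_*/\Lambda\le|n|\le(\Lambda+1/2)K_*$, and put
$$\mathcal I=\{K:|K/K_*-1|\le1/\log K_*\}.$$

Call a real function $u=\Pi_\Lambda u$ *admissible* if $\|u\|_\infty\le c_0K_*^{1/2-\alpha}$, and put $f=f^\circ+\varepsilon u$. Since $\varepsilon\asymp K_*^{-r-1/2}$, Bernstein's inequality gives $[\varepsilon u^{(r)}]_\alpha\le Cc_0$ and $\|\varepsilon u^{(r)}\|=O(K_*^{-\alpha})$. For small $c_0$ we thus have $f\in\mathcal F$ and $K_*(f)=K_*\{1+O(K_*^{-\alpha})\}$. By Lemma 1(d), $R_f(K)-R_f(J)\ge cK_*/\log^2K_*$ whenever $K\notin\mathcal I$ and $|J-K_*|\le K_*^{4/5}$. It therefore suffices to study the risk on $\mathcal I$.

For $K\in\mathcal I$, formula (1) gives
$$\Pi_\Lambda A_Kf^\circ=-\sum_{|n|\le n_0}\ \sum_{1\le|l|\le\Lambda}\frac{d(n/K)\,g_n^\circ}{\{2\pi\mathtt i(n+lK)\}^r}\,e_{n+lK}.$$
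Write $2\varepsilon^{-1}\Pi_\Lambda A_Kf^\circ=\theta_K\psi_K$, with $\|\psi_K\|=1$ and $\theta_K>0$. Then $\|\psi_K\|_\infty\le C$ and
$$\theta_K=S_{1,\Lambda}K_*^{1/2}(K_*/K)^r\{1+O(1/K_*)\},\qquad S_{1,\Lambda}^2=\frac{S_1^2}{\zeta(2r)}\sum_{l=1}^\Lambda l^{-2r}.$$
Call $K$ a *neighbour* of $J$ if $|K-J|\le2n_0$. If $K,J\in\mathcal I$ are not neighbours, then $\psi_K$ and $\psi_J$ have disjoint spectra.

We have $\eta_{f^\circ}=0$ on $\mathcal I$, and $F(n/K)=B+O(K^{-2})$ for $|n|\le n_0$. Put $\omega(K)=\rho_*(K)-\rho_*(K_*)\asymp(K-K_*)^2/K_*$. Lemma 1(a) now gives, for admissible $u$ and $K\in\mathcal I$,
$$R_f(K)=\rho_*(K_*)+\omega(K)+\theta_K\langle\psi_K,u\rangle+\|u\|^2-\langle V_Ku,u\rangle+O(1/K_*). \tag{10}$$

**The case $\alpha\ge1/2$.** Take $J_1=\lfloor K_*\rfloor$, $J_2=J_1+4n_0+1$ and $u=-t\psi_{J_i}$, where $t=cK_*^{1/2-\alpha}$ with $c$ small enough for admissibility. For every $\alpha\in(0,1]$, (10) yields
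$$R_f(K)-R_f(J_i)\ge c'K_*^{1-\alpha}\qquad\text{unless $K$ is a neighbour of }J_i . \tag{11}$$
No $K$ is a neighbour of both $J_1$ and $J_2$. Sampling at the points $i/N$ preserves the norm of trigonometric polynomials of degree below $N/2$. So the two laws of the data have Kullback-Leibler divergence $t^2$, which is bounded when $\alpha\ge1/2$. Every selector therefore fails to pick a neighbour of $J_i$ with probability bounded away from zero, for $i=1$ or $i=2$. This proves the lower bound.

**The case $\alpha<1/2$.** Fix $\beta\in(0,1/2)$ and put $m=K_*^{\gamma-\beta}$. Let $\mathcal J_0$ be the set of multiples of $4n_0+1$ within distance $m$ of $K_*$. Each $K$ is a neighbour of at most one of them.

*Step 1: flattening the risk.* We construct $u^\circ=\Pi_\Lambda u^\circ$ with $\|u^\circ\|_\infty=o(K_*^{1/2-\alpha})$, and $\mathcal J\subset\mathcal J_0$ with $|\mathcal J|\asymp m$, such that
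$$\widetilde\omega(K)=\omega(K)+\theta_K\langle\psi_K,u^\circ\rangle-\langle V_Ku^\circ,u^\circ\rangle$$
satisfies
$$\widetilde\omega\le o(\ell)\ \text{ on }\mathcal J,\qquad \widetilde\omega\ge-o(\ell)\ \text{ on }\mathcal I. \tag{12}$$
If $\alpha\ge1/8$, then $m^2/K_*=o(\ell)$, and we take $u^\circ=0$ and $\mathcal J=\mathcal J_0$.

If $\alpha<1/8$, take independent random signs $\varsigma_J$ and put
$$u^\circ=-\sum_{J\in\mathcal J_0}\varsigma_J\,\omega(J)\,\theta_J^{-1}\psi_J,\qquad \mathcal J=\{J:\varsigma_J=1\}.$$
The coefficients are $O(m^2K_*^{-3/2})$. By Bernstein's inequality, $\|u^\circ\|_\infty$ is at most twice the maximum of $|u^\circ|$ over a grid of $O(K_*)$ points. Hoeffding's inequality on this grid, which is the argument of Salem and Zygmund (1954), gives
$$\|u^\circ\|_\infty\le Cm^{5/2}K_*^{-3/2}(\log K_*)^{1/2}=o(K_*^{1/2-\alpha})$$
with probability tending to one. Fix signs for which this holds and $|\mathcal J|\ge|\mathcal J_0|/2$.

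By construction, $\widetilde\omega\le0$ on $\mathcal J$. For each frequency $n$ of $u^\circ$, the ratio $n/K$ lies within $C(|K-K_*|+m)/K_*$ of a nonzero integer, where $a$ has a zero of order $r\ge2$. Each residue class modulo $K$ contains $O(1)$ such frequencies. Since $\|u^\circ\|^2=o(K_*)$ and $m\le K_*^{4/5}$,
$$\langle V_Ku^\circ,u^\circ\rangle\le\sum_j|\langle u^\circ,\phi_j\rangle|^2\le C\|u^\circ\|^2\Big(\frac{|K-K_*|+m}{K_*}\Big)^4\le\omega(K)+K_*^{1/5}.$$
If $K$ has no neighbour in $\mathcal J_0$, then $\langle\psi_K,u^\circ\rangle=0$, and so $\widetilde\omega(K)\ge-K_*^{1/5}$. If $K$ is a neighbour of $J\in\mathcal J_0$, the third expression in the display is $O(K_*^{1/5})$, and
$$\theta_K|\langle\psi_K,u^\circ\rangle|\le\omega(J)\theta_K/\theta_J=\omega(K)+O(1).$$
This proves (12).

*Step 2: hiding a dip.* For $J\in\mathcal I$ put $\widetilde T_J=\Pi_\Lambda T_J\Pi_\Lambda$. Its entries connect frequencies differing by $lJ$, with $l\ne0$ bounded. For such $l$, the equation $lJ=l'K$ with $K\in\mathcal I$ forces $l=l'$ and $K=J$. Together with Riemann approximation, this gives
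$$\mathrm{tr}(T_K\widetilde T_J)=0\quad(K\in\mathcal I,\ K\ne J),\qquad 2\|\widetilde T_J\|_{\rm HS}^2=\{S_{2,\Lambda}^2+o(1)\}K_* . \tag{13}$$
Here $S_{2,\Lambda}^2=2\sum_{l\neq0}\int d(z)d(z+l)\,dz$, the integrals being restricted to $|z|,|z+l|\in[1/\Lambda,\Lambda+1/2]$. As $\Lambda\to\infty$, we have $S_{1,\Lambda}\to S_1$ and $S_{2,\Lambda}\to S_2$.

Choose $t_1,t_2\ge0$ with
$$t_1^2+t_2^2=2(1-\beta)^2\log|\mathcal J| .$$
If $\alpha<1/4$, take $(t_1,t_2)$ proportional to $(S_{1,\Lambda},S_{2,\Lambda})$. Otherwise take $t_2=0$. Put $\tau=2t_2/(S_{2,\Lambda}K_*^{1/2})$.

Independently of the errors, draw $J$ uniformly from $\mathcal J$. Given $J$, draw a centered real Gaussian function $G$ with covariance operator $\tau(\Pi_\Lambda+\widetilde T_J)$, which is nonnegative because $\|T_J\|_{\rm op}\le1$. Set
$$u=u^\circ-t_1\psi_J+G,\qquad f=f^\circ+\varepsilon u .$$
Random perturbations are a classical device for moving a quadratic functional, see Bickel and Ritov (1988). The covariance chosen here moves the rough part of the risk at one value of $K$ only.

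We have $\mathrm{Var}\,G(x)\le C\tau K_*$. The grid argument gives $\|G\|_\infty\le CK_*^{1/4}(\log K_*)^{3/4}$ with probability tending to one. Since $G=0$ for $\alpha\ge1/4$, the function $u$ is admissible with probability tending to one.

Insert $u$ into (10). The term $\|u\|^2$ does not depend on $K$, and the other new terms behave as follows.

- The terms $t_1\langle V_Ku^\circ,\psi_J\rangle$ and $t_1^2\langle V_K\psi_J,\psi_J\rangle$ are $o(\ell)$.
- Given $J$, the terms linear in $G$ are centered Gaussian with variance $O(\tau K_*)=o(K_*)$.
- Given $J$, the term $\langle V_KG,G\rangle$ has variance $O(\tau^2K_*)=O(\log N)$. By (13), its mean is $\tau\,\mathrm{tr}(D_K\Pi_\Lambda)+\tau\|\widetilde T_J\|_{\rm HS}^21_{\{K=J\}}$.
- The quantity $\tau\,\mathrm{tr}(D_K\Pi_\Lambda)$ varies over $\mathcal I$ by $O(\tau K_*/\log K_*)=o(\ell)$.

By (4), with probability tending to one and uniformly on $\mathcal I$,
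$$R_f(K)=\text{const}+\widetilde\omega(K)-t_1\theta_K\langle\psi_K,\psi_J\rangle-t_2S_{2,\Lambda}K_*^{1/2}1_{\{K=J\}}+o(\ell).$$
With (12), it follows that, with probability tending to one, $f\in\mathcal F$ and
$$R_f(K)-R_f(J)\ge\{\mathcal C_{\Lambda,\beta}-o(1)\}\ell\qquad\text{unless $K$ is a neighbour of }J. \tag{14}$$
Here $\mathcal C_{\Lambda,\beta}$ is the limit of $(t_1S_{1,\Lambda}+t_2S_{2,\Lambda})/(\log K_*)^{1/2}$. Since $\log|\mathcal J|\sim(\gamma-\beta)\log K_*$, it tends to $\mathcal C(\alpha)$ as $\Lambda\to\infty$ and $\beta\to0$.

*Step 3: the dip cannot be located.* Subtract $f^\circ+\varepsilon u^\circ$ from the data, project onto the sampled range of $\Pi_\Lambda$, and divide by $\varepsilon(1+\tau)^{1/2}$. The discarded part is independent noise. Given $J$, the result has law $P_J=N(\mu_J,I+M_J)$, where
$$\mu_J=-t_1\psi_J/(1+\tau)^{1/2},\qquad M_J=\tau\widetilde T_J/(1+\tau).$$
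We have $\|M_J\|_{\rm op}\to0$ and $\|M_J\|_{\rm HS}^2=\{2+o(1)\}t_2^2$.

Let $P_0=N(0,I)$. Under $P_J$, the variable $\log(dP_J/dP_0)$ has mean
$$\tfrac12\{\|\mu_J\|^2+\mathrm{tr}M_J-\log\det(I+M_J)\}=\{(1-\beta)^2+o(1)\}\log|\mathcal J|$$
and variance $\|(I+M_J)^{1/2}\mu_J\|^2+\frac12\|M_J\|^2_{\rm HS}=O(\log|\mathcal J|)$. By Chebyshev's inequality, $P_J(dP_J/dP_0>|\mathcal J|^{1-\beta})\to0$ uniformly in $J$.

For any selector, the events $E_J=\{\widehat K\text{ is a neighbour of }J\}$ are disjoint. As in the strong converse of Wolfowitz (1957),
$$\frac1{|\mathcal J|}\sum_JP_J(E_J)\le|\mathcal J|^{-\beta}\sum_JP_0(E_J)+o(1)\to0, \tag{15}$$
uniformly over selectors. Since $\ell(f)\sim\ell$, (14) and (15) prove (3), and hence the lower bound in expectation. □

### Proof of Theorem 2

**Expansion of the criteria.** Let $P$ be the projection onto the step functions. We may write $Y=f^\flat+\varepsilon P\xi$, and then
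$$U(K)-\|P\xi\|^2=\varepsilon^{-2}\|(I-H_K)f^\flat\|^2+\mathrm{tr}H_K^2+2\varepsilon^{-1}\xi\{(I-H_K)^2f^\flat\}-\Gamma(2H_K-H_K^2).$$
Put $Z_f(K)=\Gamma(V_K)-2\varepsilon^{-1}\xi(A_Kf)$. By (8) and Lemma 1(a), the right side differs from $R_f(K)-Z_f(K)$ by a bounded constant plus a variable as in (4) with bounded variance. So with high probability, for all $K\in\mathbb K$,
$$U(K)-\|P\xi\|^2=R_f(K)-Z_f(K)+O(\log N). \tag{16}$$
Since $\mathrm{Var}Z_f(K)\le CR_f(K)$ and $R_f\ge cK_*$, (4) also gives
$$U(K)-\|P\xi\|^2=R_f(K)\{1+O(\ell/K_*)\}. \tag{17}$$
In particular, $\sigma^{-2}\mathrm{RSS}(K)=N+O\{(N\log N)^{1/2}+R_f(K)\}$ with high probability. Using $\mathrm{tr}H_K\le K\le N^{1/2}$ and $KR_f(K)=O(N)$, we obtain $\sigma^{-2}\mathrm{GCV}(K)=U(K)+O(\log N)$. Thus (16) and (17) hold for $\sigma^{-2}\mathrm{GCV}$ as well.

Events of probability $O(N^{-2})$ do not affect the regret, because $R_f=O(N)$.

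**Upper bound in (a).** By (17), $\widehat K\in\mathcal N$ with high probability if $C_0$ is large. Let $K_f$ minimize $R_f$, and put
$$X_K=\Gamma(T_K)-2\varepsilon^{-1}\xi(A_Kf).$$
On $\mathcal N$ we have $K/K_f\to1$, so the decay of $d'$ gives $\|D_K-D_{K_f}\|_{\rm HS}^2=o(K_*)$. By (4) and (16), with high probability,
$$\Delta_f(\widehat K)\le Z_f(\widehat K)-Z_f(K_f)+O(\log N)\le\max_{\mathcal N}X_K-X_{K_f}+o(\ell).$$
By (6) and (9), $\mathrm{Var}X_K=\{S^2+o(1)\}K_*$ on $\mathcal N$. Lemma 2 and (4) now give $\mathrm E\,\Delta_f(\widehat K)\le\{S\sqrt{2\gamma}+o(1)\}\ell$.

**Part (b).** Put $T_K^\sharp=\Pi T_K\Pi$, which has trace zero. It is the difference of $\sum_jv(j/K)\,\Pi\phi_j\otimes\Pi\phi_j$ and $\sum_{|n|>m_N}d(n/K)\,e_n\otimes e_n$. We have $\|(I-P)u\|\le\|u'\|/N$, $\|\phi_j'\|\le CK$ and $\sum_n|n|d(n/K)\le CK^2$. Hence $PT_K^\sharp P-T_K^\sharp$ has trace norm $O(K^2/N)=O(1)$. Also $\|f^\flat-f\|=O(1/N)$. With high probability, therefore,
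$$U^\sharp(K)-U(K)=\varepsilon^{-2}\langle T_K^\sharp f,f\rangle+2\varepsilon^{-1}\xi(T_K^\sharp f)+\Gamma(T_K^\sharp)+O(\log N).$$

By (5), (7) and $\alpha\ge1/4$, both the first term and the variance of the second are
$$O\{R_f(K)\,m_N^{-2\alpha}\}=R_f(K)\,o(\ell/K_*).$$
Thus (17) holds for $U^\sharp$, and the first two terms are $o(\ell)$ on $\mathcal N$ with high probability. The argument for (a) now applies with $T_K-T_K^\sharp$ in place of $T_K$. This operator has norm at most 2 and rank $O(m_N)=o(K_*)$, so the variance of $X_K$ becomes $\{S_1^2+o(1)\}K_*$. As $\gamma=3/4$, this is the required upper bound. The lower bound is (3).

**Part (c).** Put $m=N^{1/(4r+2)}\asymp K_*^{1/2}$. With high probability,
$$\sum_{|n|\le m}(2\pi n)^{2r}|Y_n-f_n|^2\le C\varepsilon^2m^{2r+1}\log N=o(K_*^{-2}).$$
By (5), $\sum_{|n|>m}|g_n|^2=O(K_*^{-\alpha})$. Hence $\widehat K/K_*=1+O(K_*^{-\alpha})$ with high probability, and Lemma 1(d) gives the claim.

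**Lower bound in (a).** For $\alpha<1/4$ this is (3). Let $1/4\le\alpha<1/2$, and fix $0<c_1<c_2<S\sqrt{3/2}$.

We first bound the noise from below. Carry out Steps 1–3 of the preceding proof with the exponent $1/8$, on a small Hölder ball of that exponent around $f^\circ$. Choose $\Lambda$ and $\beta$ so that $\mathcal C_{\Lambda,\beta}>c_2$. By (15), the minimizer of $U$ over $\mathcal J$ differs from $J$ with probability tending to one. Then (14) and (16) give
$$\max_{K\in\mathcal J}Z_f(K)-Z_f(J)\ge\{\mathcal C_{\Lambda,\beta}-o(1)\}\ell .$$
The pair $(J,u)$ is independent of $\xi$, so $Z_f(J)=O_P(K_*^{1/2})$. For admissible $u$ we have $\|u\|^2=o(K_*)$, and hence $Z_f(K)-Z_{f^\circ}(K)=-2\xi(A_Ku)$ is $o_P(\ell)$ uniformly in $K$. We conclude that
$$\mathrm P\Big\{\max_{K\in\mathcal J}Z_{f^\circ}(K)\ge c_2\ell\Big\}\to1. \tag{18}$$

Now fix $J_1\in\mathcal J$ and take $f=f^\circ-\varepsilon c_1\ell\,\theta_{J_1}^{-1}\psi_{J_1}$. This function lies in $\mathcal F$ for large $N$, because $\alpha<1/2$. Again $Z_f-Z_{f^\circ}=o_P(\ell)$ uniformly. By (10), $R_f-\rho_*(K_*)$ is at most $o(\ell)$ on $\mathcal J$, and at least $-c_1\ell-o(\ell)$ at the boundedly many neighbours of $J_1$, where $Z_f=O_P(K_*^{1/2})$.

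By (16) and (18), with probability tending to one neither criterion is minimized at a neighbour of $J_1$. On this event (10) gives $\Delta_f(\widehat K)\ge\{c_1-o(1)\}\ell$. □

### Proof of Corollary 1

Put $\mathcal L(K)=\varepsilon^{-2}\|\widehat f_K-f\|^2$. As in (16) and (17), with high probability and for all $K$,
$$\mathcal L(K)=R_f(K)-2\varepsilon^{-1}\xi(W_Kb_K)+\Gamma(W_K^2)+O(\log N)=R_f(K)\{1+O(\ell/K_*)\}. \tag{19}$$

The maps $g\mapsto(2\pi\mathtt iK)^rW_Kb_K$ are uniformly bounded by (7). For $g=e_n$ with $n\neq0$ they converge to $(2k_q)^rg$ as $K\to\infty$. By (5), the convergence is uniform over $\mathcal F$. So, on $\mathcal N$, the linear term of (19) differs from its value at $K_f$ by a variable of variance $o(K_*)$. The same holds for the contribution of the diagonal part of $W_K^2$.

Let $T_K'$ be the off-diagonal part of $W_K^2$. As in (6), $\mathrm{Var}\,\Gamma(T_K')=\{S_3^2+o(1)\}K_*$ on $\mathcal N$. With high probability, on $\mathcal N$,
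$$\mathcal L(K)=R_f(K)+\Xi+\Gamma(T_K')+o(\ell),$$
where $\Xi$ does not depend on $K$ and $\mathrm E|\Xi|=O(K_*^{1/2})$. Outside $\mathcal N$, (19) gives $\mathcal L(K)\ge\min R_f+2S\ell$ if $C_0$ is large. Hence, with high probability,
$$\mathcal L(\widehat K)-\min R_f\ge\min\{\Delta_f(\widehat K),2S\ell\}-\max_{\mathcal N}|\Gamma(T'_K)|-|\Xi|-o(\ell).$$
By (4) and Lemma 2, the maximum has expectation at most $\{S_3\sqrt{2\gamma}+o(1)\}\ell$. Since $\mathcal L\ge0$, the lower bound follows from (3).

For $U$ and GCV, (17) and (19) give $\mathcal L(\widehat K)\le\min R_f+C\ell$ with high probability. The complementary event contributes $O(1)$, by the Cauchy-Schwarz inequality and $\mathcal L(K)\le C(N+\|P\xi\|^2)$. □

### Proof of Proposition 1

We may assume that $f$ has mean zero. Let $\breve y_n$ be the discrete Fourier coefficients of the data, and put $w_n(x)=\{1+(n/x)^r\}^{-1}$. For $z=n/N\in(-1/2,1/2]\setminus\{0\}$, the coefficient of the smoothing spline at frequency $n+lN$ is
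$$\frac{\{z/(z+l)\}^r\,\breve y_n}{\sum_k\{z/(z+k)\}^r+(n/x)^r},$$
see Schwarz and Krivobokova (2012, Section 3). Since $z^rw_n(x)\le(x/N)^r\le1/N$, the spline is within $C\|Y\|/N$ of $\sum_{|n|<N/2}w_n(x)\breve y_ne_n$ in $L_2$. The truncation and aliasing errors of $f$ are also $O(1/N)$. Hence $R_f(x)=\widetilde\rho(x)+O(1)$, where
$$\widetilde\rho(x)=\sum_{|n|<N/2}w_n(x)^2\{\varepsilon^{-2}(2\pi x)^{-2r}|g_n|^2+1\}.$$

By (5) and Riemann approximation, as in Lemma 1(b), $\widetilde\rho$ has its minimizer $x_0$ in an interval $\mathcal X=[cN^{1/(2r+1)},CN^{1/(2r+1)}]$, on which $\widetilde\rho''\ge c/K_*$. Let $\widehat x$ minimize over $\mathcal X$ the criterion
$$\widehat\rho(x)=\sum_{|n|<N/2}\big[\{1-w_n(x)\}^2(\varepsilon^{-2}|\breve y_n|^2-1)+w_n(x)^2\big],$$
and put $Z=\widehat\rho-\widetilde\rho$. For $j=1,2$, the $j$th derivative of $\{1-w_n(x)\}^2$ is at most $Cx^{-j}\min(|n/x|^{2r},|n/x|^{-r})$ in absolute value. This gives $\mathrm E\,Z^{(j)}(x)^2\le CK_*^{1-2j}$ on $\mathcal X$, and Sobolev's inequality yields $\mathrm E\sup_{\mathcal X}Z'^2\le C/K_*$. Finally,
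$$c(\widehat x-x_0)^2/K_*\le\widetilde\rho(\widehat x)-\widetilde\rho(x_0)\le|\widehat x-x_0|\sup_{\mathcal X}|Z'| .$$
The middle expression is thus at most $CK_*\sup_{\mathcal X}Z'^2$, whose expectation is bounded. □

## References

Bay, Y. Y. and Yearick, K. A. (2026). Solve for the hyperparameter, skip the search: Kolmogorov-optimal scaling laws for spline regression. arXiv:2606.23575.

Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50:381–393.

Blu, T. and Unser, M. (1999). Quantitative Fourier analysis of approximation techniques, Part I. *IEEE Trans. Signal Process.*, 47:2783–2795.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press, Oxford.

Cauchois, M., Ali, A., and Duchi, J. (2021). A comment and erratum on "Excess optimism: how biased is the apparent error of an estimator tuned by SURE?". arXiv:2112.14353.

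Claeskens, G., Krivobokova, T., and Opsomer, J. (2009). Asymptotic properties of penalized spline estimators. *Biometrika*, 96:529–544.

Fan, J. and Marron, J. S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.*, 20:2057–2070.

Hall, P. and Marron, J. S. (1991). Lower bounds for bandwidth selection in density estimation. *Probab. Theory Related Fields*, 90:149–173.

Härdle, W., Hall, P., and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.*, 83:86–95.

Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. arXiv:2105.06367.

Huang, S. and Studden, W. (1993). An equivalent kernel method for least squares spline regression. *Stat. Decis.*, 3:179–201.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.*, 22:835–866.

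Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28:1302–1338.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*, 15:958–975.

Maillard, G. (2021). Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.*, 12:1215–1230.

Rigollet, P. and Tsybakov, A. (2012). Sparse estimation by exponential weighting. *Statist. Sci.*, 27:558–575.

Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series whose terms have random signs. *Acta Math.*, 91:245–301.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory.* Wiley, New York.

Schwarz, K. and Krivobokova, T. (2012). A unified framework for spline estimators. Courant Research Centre Discussion Paper 130, Göttingen.

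Schwarz, K. and Krivobokova, T. (2016). A unified framework for spline estimators. *Biometrika*, 103:121–131. arXiv:1602.06318.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.*, 12:898–916.

Wolfowitz, J. (1957). The coding of messages subject to chance errors. *Illinois J. Math.*, 1:591–606.
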